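# The arms race between excluders and freeriders

Claude

*Autonomous unpublished manuscript*

**Summary:** Social exclusion can support cooperation when one kind of excluder faces one kind of freerider. But freeriders can disguise themselves, and watching for them is costly. We study the replicator dynamics of a one-shot public good game with any finite number of exclusion and evasion techniques, where sanctions fall only on those who do not contribute. If techniques cost nothing to maintain, then, apart from a borderline case, cooperation prevails from every interior state exactly when every population of freeriders can be invaded. For pure exclusion, this is a threshold on the minimax value of the detection matrix. With arbitrary maintenance costs and no mutation, the race can be endless. Yet for almost every initial state, the total cost of sanctions up to time $T$ is only $O(\log T)$. Finally, take pure exclusion above the threshold, generic parameters, a small monitoring cost $\varepsilon$ and a mutation rate $\mu$ with $\mu\ll\varepsilon\ll1/\log(1/\mu)$. Then every orbit ends near the cheapest mixture of techniques that deters all freeriders. The mean frequencies of the remaining freeriders are asymptotically proportional to the shadow prices of this linear programme.

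## 1. Introduction

A joint enterprise survives only if those who take without giving are kept in check. Costly punishment does this poorly. A rare punisher cannot invade a population of freeriders, and established punishers are undermined by cooperators who leave the punishing to others [1,2].

Sasaki and Uchida [3] showed that exclusion is different, because it enlarges the excluder's own share. In a model with cooperators, defectors and excluders, they found that cheap and perfect exclusion is globally stable. They illustrated the same outcome numerically for imperfect exclusion. Later work has treated finite populations, lattices, pool exclusion and competition with punishment [4–7], in each case with a short list of strategies.

Two difficulties are left open in [3]. First, freeriders should evolve countermeasures, such as sensing when exclusion threatens, and an arms race may follow. Such races can produce oscillations in other models of cheating [8]. Second, any cost of monitoring makes plain cooperators dominate excluders. Both difficulties concern what [3] calls the social immune system. Can self-interested individuals assemble a defence that none of them can provide alone, and will they pay for it?

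We answer these questions for arbitrary finite sets of techniques in an infinite, well-mixed population.

- Without maintenance costs, we give the exact conditions for the global victory of either side, up to borderline cases (theorem 1).
- The condition for cooperation is unchanged by freeriders who sense excluders, provided excluders can display themselves and unconditional freeriding remains available (theorem 2).
- Without mutation, and for any maintenance costs, the cumulative cost of sanctions is at most logarithmic in time for almost every initial state. This order is attained (theorem 3).
- For generic pure exclusion above the threshold, with small monitoring costs and rarer, but not exponentially rare, mutation, the population approaches the cheapest deterrent (theorem 4).

Theorems 3 and 4 concern freeriders who never contribute.

Several ideas come from earlier work. Our logarithmic Lyapunov functions are standard for replicator dynamics and for learning in zero-sum games [9,10]. Volume arguments have been used to rule out stable mixed equilibria in games between separate populations or players [11–13]. Within one population the divergence has no general sign, and the new step in theorem 3 is to bound it below by the cost of sanctions.

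That small perturbations select among neutral equilibria is the theme of [14]. The closest precedents for theorem 4 lie outside the study of cooperation. Mayer *et al.* [15] showed that competing lymphocyte clones can reach an optimal repertoire against a fixed distribution of pathogens. Mehta *et al.* [16] identified equilibrium abundances in consumer–resource models with Lagrange multipliers. In our model the opponents evolve too, and the optimum is not stable without mutation.

## 2. Game-theoretical model and analysis

Groups of $n\ge2$ players are formed at random. A contribution costs $c>0$ and is multiplied by $r$, where $1<r<n$. The pool is divided equally among the members who have not been excluded. We write $B=c(r-1)$ for the payoff under full cooperation and $\sigma=c(1-r/n)$ for the net cost of contributing.

There is a finite set $I$ of contributor types and a finite set $J$ of freerider types. Suppose that a contributor $i$ and a freerider $j$ are in the same group.

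- The contributor excludes the freerider with probability $a_{ij}\in[0,1]$, independently for all pairs. A freerider excluded by anyone gets no share.
- On average, the contributor pays $\gamma_{ij}\ge0$ and the freerider pays a fine $\beta_{ij}\ge0$, whatever the others do.

Types may also pay *standing costs* in every game: $k_i\ge0$ for monitoring and $h_j\ge0$ for disguise.

We call $A=(a_{ij})$ the *detection matrix*. Costly punishment is the case $A=0$. *Pure exclusion* is the case $\beta_{ij}=0$ and $\gamma_{ij}=\gamma a_{ij}$, with $\gamma\ge 0$. The exclusion model of [3] is pure exclusion with one freerider type and two contributor types, one of which has a zero row.

The state $\xi$ consists of the frequencies $x_i$ and $y_j$. It is *interior* if all are positive. We put

$$y=\sum_jy_j,\qquad p_i=\frac{x_i}{1-y},\qquad q_j=\frac{y_j}{y},\qquad z_j=z_j(p)=\sum_ip_ia_{ij},$$

and call $z_j$ the *coverage* of type $j$. With $P_s$ the expected payoff of type $s$ and $\bar P=\sum_s\xi_sP_s$, the replicator system is

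$$\dot\xi_s=\xi_s(P_s-\bar P).\tag{2.1}$$

The pool is always handed out in full, so

$$\bar P=B(1-y)-\Theta-\sum_ix_ik_i-\sum_jy_jh_j,\qquad \Theta:=(n-1)\sum_{i,j}x_iy_j(\gamma_{ij}+\beta_{ij}).\tag{2.2}$$

Here $\Theta$ is the cost of sanctions per head. Throughout, $C$ denotes a positive constant that may change from line to line.

**(a)** *Emergence and global stability*

Leaving standing costs aside, a lone contributor of type $i$ among freeriders with composition $q$ earns

$$L_i(q)=\frac{rc}{n}\sum_{l=0}^{n-1}(Aq)_i^{\,l}-c-(n-1)\sum_j\gamma_{ij}q_j.\tag{2.3}$$

Indeed, her share is $rc/(1+W)$, where $W$ is binomial with parameters $n-1$ and $1-(Aq)_i$. The advantage of a lone freerider of type $j$ over resident contributors with composition $p$ is

$$G_j(p)=g(z_j)-(n-1)\sum_ip_i\beta_{ij},\qquad g(z):=\frac{rc(n-1)}{n}(1-z)^{n-1}-B.\tag{2.4}$$

Define

$$\kappa_E=\min_q\max_iL_i(q),\qquad\kappa_D=\min_p\max_jG_j(p).$$

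Thus $\kappa_E>0$ says that every population of freeriders can be invaded by some contributor, and $\kappa_D>0$ says the reverse. These conditions concern only the two extreme faces of the state space. The next lemma carries them into the interior.

**Lemma 1.** *At every state with $0<y<1$,*

$$P_i-\bar P\ge y\,L_i(q)-k_i,\qquad P_j-\bar P\ge(1-y)\,G_j(p)-h_j.$$

*Proof.* Suppose that a focal contributor $i$ meets $M$ freeriders. She excludes each independently with probability $a=(Aq)_i$. Ignoring exclusions by others can only lower her share. Her expected share is therefore at least $rc(1-\ell_M)$, where $\ell_M=\mathbb E[W/(n-M+W)]$ and $W\sim\mathrm{Bin}(M,1-a)$.

For $M\ge1$, writing $W$ as a sum of indicators gives

$$\frac{\ell_M}{M}=(1-a)\,\mathbb E\left[\frac1{n-\mathrm{Bin}(M-1,a)}\right].$$

This is nondecreasing in $M$, so $\ell_M\le M\ell_{n-1}/(n-1)$. Her sanctioning costs are proportional to $M$. Hence her expected payoff before the standing cost is at least

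$$B-\frac{M}{n-1}\bigl(B-L_i(q)\bigr).\tag{2.5}$$

Since $\mathbb EM=(n-1)y$ and $\bar P\le B(1-y)$, the first inequality follows.

A focal freerider $j$ who meets $K$ contributors escapes exclusion with probability $(1-z_j)^K\ge(1-z_j)^{n-1}$, and then receives at least $rcK/n$. His fines are proportional to $K$, and $\mathbb EK=(n-1)(1-y)$. So $P_j\ge(1-y)(G_j(p)+B)-h_j$, which gives the second inequality. ∎

**Theorem 1.** *Suppose that there are no standing costs.*

*(i) If $\kappa_E>0$, every interior orbit converges to a state with $y=0$ and $G_j(p)\le0$ for all $j$. Moreover,*

$$\int_0^\infty y\,dt\le\frac1{\kappa_E}\log\frac1{\min_ix_i(0)}.\tag{2.6}$$

*(ii) If $\kappa_D>0$, every interior orbit converges to a state with $y=1$.*

*(iii) If $\kappa_E<0$, then $y\to1$ from a nonempty open set of interior states. If $\kappa_D<0$, then $y\to0$ from such a set.*

*Proof.* The minimax theorem [17] states that $\max_u\min_qF=\min_q\max_uF$ for a continuous function $F(u,q)$ on two simplices that is linear in $u$ and convex in $q$. Each $L_i$ is convex by (2.3). So there is a distribution $u$ on $I$ with $\sum_iu_iL_i(q)\ge\kappa_E$ for all $q$. Lemma 1 gives

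$$\frac d{dt}\sum_iu_i\log x_i\ge\kappa_E\,y.\tag{2.7}$$

The sum on the left is never positive, which proves (2.6). Since $y$ is Lipschitz in time, $y\to0$. Since $P_i=B+O(y)$, we have $|\dot p|\le Cy$, and so $p$ converges. If $G_j(p)>0$ at the limit, then $y_j$ would eventually grow exponentially, which is impossible. This proves (i).

Each $G_j$ is also convex. The same argument gives $\int_0^\infty(1-y)\,dt<\infty$ when $\kappa_D>0$. As $|\dot q|\le C(1-y)$, (ii) follows.

For (iii), suppose that $L_i(\hat q)<0$ for all $i$, and put $X=1-y$. In a neighbourhood of the state $(X,q)=(0,\hat q)$, we have $\dot X\le-\theta X$ for some $\theta>0$, and $|\dot q|\le CX$. While an orbit is in this neighbourhood, $q$ moves by at most $CX(0)/\theta$ in total. Orbits that start close enough therefore never leave, and $X\to0$. The other case is symmetric. ∎

The bound (2.6) has no explicit dependence on the number of freerider types. Because (2.7) holds for every $q$, the bound would survive even if the freeriders could change their composition at will. For costly punishment, by contrast, $\kappa_E\le-\sigma<0$.

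For pure exclusion, everything depends on the value of the detection matrix,

$$v=\max_p\min_jz_j(p)=\min_q\max_i(Aq)_i.$$

The decreasing function $g$ vanishes at

$$z_0=1-\left(\frac{n(r-1)}{r(n-1)}\right)^{1/(n-1)}\in(0,1).$$

Also, $L_i(q)=L((Aq)_i)$, where

$$L(a)=\frac{rc}{n}(1+a+\dots+a^{n-1})-c-(n-1)\gamma a.$$

This function is convex, with $L(0)=-\sigma$ and $L(1)=B-(n-1)\gamma$. It therefore has at most one zero $a_*$ in $[0,1]$. We set $a_*=\infty$ if it has none.

**Corollary 1.** *For pure exclusion without standing costs, $z_0\le a_*$, and the following hold.*

- *If $v<z_0$, freeriders take over from every interior state.*
- *If $z_0<v<a_*$, each side takes over from a nonempty open set of states.*
- *If $v>a_*$, contributors take over from every interior state.*

*Proof.* We have $\kappa_D=g(v)$. Since $L$ is negative below $a_*$ and positive above it, $\kappa_E$ has the sign of $v-a_*$. Theorem 1 gives the three cases. If $a_*<z_0$, a $1\times1$ matrix with its entry in between would satisfy both (i) and (ii), which is absurd. ∎

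These are the three regimes of [3, figure 2a], with the exclusion probability replaced by $v$. In particular, the corollary proves global stability for imperfect exclusion in that model and gives its exact range.

For an example, take $n=5$, $r=3$, $c=1$ and $\gamma=0.03$, so that $z_0\approx0.0446$ and $a_*\approx0.44$. Suppose that there are $m$ disguises, each penetrated by exactly one of $m$ specialised excluders. Then $v=1/m$. Cooperation always wins for $m\le2$, either side can win for $3\le m\le22$, and freeriding always wins for $m\ge23$.

**(b)** *Conditional cooperators*

In this subsection only, a player of type $j\in J$ can sense excluders before deciding. Each co-player of type $i\in I$ alarms him independently with probability $\alpha_{ij}$. If alarmed, he acts as a plain cooperator. Otherwise he withholds his contribution and is sanctioned as before.

Call type $j$ *unconditional* if all $\alpha_{ij}=0$. Call type $i$ *overt* if $\alpha_{ij}=\alpha_j:=\max_{l\in I}\alpha_{lj}$ for all $j$. A *version* of a type is a type with the same entries $a_{ij},\gamma_{ij},\beta_{ij}$. The frequency of actual freeriding is

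$$\varphi=\sum_jy_j\Bigl(1-\sum_ix_i\alpha_{ij}\Bigr)^{n-1}.$$

**Theorem 2.** *Suppose that there are no standing costs and that every contributor type has an overt version. If $\kappa_E>0$, then on every interior orbit $\varphi\to0$, and (2.6) holds with $\varphi$ in place of $y$. If $\kappa_E<0$ and every freerider type has an unconditional version, then $y\to1$ from a nonempty open set of interior states.*

*Proof.* Choose $u$ as in theorem 1, supported on overt types, and consider an overt focal player. Condition on which co-players have types in $I$, on their types $i_1,i_2,\dots$, and on which of the others withhold. The $M$ withholders then have independent types with a common law

$$q'_j\propto y_j(1-\alpha_j)\prod_l(1-\alpha_{i_lj}).$$

Neither this law nor the probability of the conditioning event depends on which overt type the focal player has. So we can apply (2.5) with $q'$ and average over $u$. This gives

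$$\sum_iu_iP_i\ge B-(B-\kappa_E)\frac{\mathbb EM}{n-1}.$$

An overt player causes alarm at least as often as a random one, so $\mathbb EM/(n-1)\le\varphi$. Also, $\kappa_E\le B$ and $\bar P\le B(1-\varphi)$. Hence (2.7) holds with $\varphi$ in place of $y$, and the first claim follows as before.

For the second claim, move the mass of $\hat q$ to unconditional versions. Payoffs of types in $J$ are still $O(1-y)$, so the proof of theorem 1(iii) applies. ∎

**(c)** *Endless races*

We return to the basic model and allow standing costs of any size. Innovation and obsolescence can now alternate for ever. Nevertheless, the two sides spend very little time together. Let $d=|I|+|J|-1$.

**Theorem 3.** *(i) For Lebesgue-almost every initial state,*

$$\limsup_{T\to\infty}\frac1{\log T}\int_0^T\Theta\,dt\le d.$$

*(ii) Suppose that $\gamma_{ij}>0$ whenever $a_{ij}>0$, and that $\sigma+k_i\ne h_j$ for all $i,j$. Then, for almost every initial state,*

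$$\int_0^Ty(1-y)\,dt=O(\log T).$$

*In particular, no compact subset of $\{0<y<1\}$ attracts a set of positive measure.*

*(iii) Suppose in addition that the numbers $\sigma+k_i$ and $h_j$ are all distinct, and that in every homogeneous population some other type earns strictly more than the resident. Then, on every interior orbit, both integrals exceed a positive multiple of $\log T$ for large $T$.*

*Proof.* Fix a reference type $0$ and use the coordinates $\omega_s=\log(\xi_s/\xi_0)$ on $\mathbb R^d$. Then $\dot\omega_s=P_s-P_0$. Let $\partial_s$ be the derivative in the direction $e_s-\xi$, where $e_s$ is the vertex of type $s$. We have $\partial/\partial\omega_s=\xi_s\partial_s$ and $\sum_s\xi_s\partial_s=0$. Payoffs are symmetric and multilinear in the distributions of the $n-1$ co-players, so the divergence of the flow is

$$\sum_s\xi_s\partial_sP_s=(n-1)(P^{\rm twin}-\bar P).$$

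Here $P^{\rm twin}$ is the expected payoff of a random individual whose co-players are one copy of itself and $n-2$ random individuals.

We claim that the divergence is at least $\Theta$. Draw $n-1$ random individuals and carry out the exclusions among them. Suppose that this leaves $K$ contributors and $W$ freeriders. Now add a twin of one member.

- If that member is a contributor, the twin adds a contribution and can only exclude more freeriders. Her share is at least $rc(K+1)/(K+W+1)$.
- If that member is one of the $W$ remaining freeriders, his share is at least $rcK/(K+W+1)$.

Summing over the choice of the member gives at least

$$rc\,\frac{K(K+1)+WK}{K+W+1}=rcK.$$

By exchangeability, the expected share with a twin is at least $rc\,\mathbb EK/(n-1)=rc(1-y)$. This is the mean share in an ordinary group. Contributions and standing costs are the same in both settings. Twins never sanction each other, so the mean cost of sanctions falls from $\Theta$ to $\Theta(n-2)/(n-1)$. This proves the claim.

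The speed $|\dot\omega|$ is bounded. Thus the image of a ball $U$ at time $T\ge1$ has volume at most $CT^d$. Liouville's formula gives

$$\int_U\exp\Bigl(\int_0^T\Theta\,dt\Bigr)\,d\omega\le CT^d.$$

Hence the points of $U$ with $\int_0^{2^m}\Theta\,dt>d\log2^m+2\log m$ have measure at most $C/m^2$. The Borel–Cantelli lemma and $\Theta\ge0$ prove (i).

For (ii), put $f_i=-\sigma-k_i$ and $f_j=-h_j$, and write

$$P_s=\frac{rc(n-1)}n(1-y)+f_s+R_s,$$

where $R_s$ is the effect of sanctions. Shares lie in $[0,rc]$ and are affected only in groups where an exclusion occurs. Therefore

$$\sum_s\xi_s|R_s|\le\Theta+rc\,n(n-1)\sum_{i,j}x_iy_ja_{ij}\le C\Theta.$$

The population mean $\bar f$ is bounded and satisfies $d\bar f/dt\ge\operatorname{Var}f-C\Theta$. It follows that

$$\int_0^T\operatorname{Var}f\,dt\le C+C\int_0^T\Theta\,dt.\tag{2.8}$$

Since $\operatorname{Var}f\ge\sum_{i,j}x_iy_j(f_i-f_j)^2\ge y(1-y)/C$, we obtain (ii).

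For (iii), choose disjoint open neighbourhoods of the vertices, in each of which some type grows at a rate of at least $\theta>0$. Along an interior orbit, all frequencies exceed $e^{-Ct}$ for $t\ge1$. So for a suitable $\Lambda>1$, the orbit cannot stay in one neighbourhood throughout $[t,\Lambda t]$. Outside the neighbourhoods, $\operatorname{Var}f$ is bounded away from zero, and it is Lipschitz in time. Each interval $[t,\Lambda t+1]$ therefore adds a fixed positive amount to the left side of (2.8). This gives the lower bound for $\int\Theta$. The other follows from $\Theta\le Cy(1-y)$. ∎

Part (iii) applies to the model of [3] with perfect exclusion and a monitoring cost $0<k<B-(n-1)\gamma$, where $\gamma>0$. Cooperators invade excluders, defectors invade cooperators, and excluders invade defectors. The order $\log T$ is thus exact.

**(d)** *Monitoring costs*

Under the assumptions of theorem 3(ii), a steady trickle of freeriders cannot stably sustain costly monitoring. Rare mutation changes this. Consider pure exclusion with standing costs $\varepsilon k_i$ and $\varepsilon h_j$, and replace (2.1) by

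$$\dot\xi_s=\xi_s(P_s-\bar P)+\mu(m_s-\xi_s).\tag{2.9}$$

Here $m_s=\sum_{s'}\xi_{s'}Q_{s's}$, and $Q$ is any fixed stochastic matrix with positive entries.

The contributor populations that no freerider can invade at $\varepsilon=0$ form the polytope

$$S=\{p:\ z_j(p)\ge z_0\text{ for all }j\},$$

which we regard as a subset of the face $y=0$. A planner who wanted deterrence at the least cost would solve the linear programme

$$\text{minimise }k\cdot p\quad\text{subject to }p\in S.\tag{2.10}$$

We call the parameters *generic* if two conditions hold:

- no matrix formed by some of the rows of $A$ has value exactly $z_0$;
- the programme (2.10) has a unique solution $p^*$.

For given $A$ and $n$, the first condition excludes finitely many $r$. When $S$ is nonempty, the second holds for almost every $k$.

The *shadow prices*, or optimal dual solutions, are the vectors $\lambda\ge0$ with

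$$k_i-\sum_j\lambda_j(a_{ij}-z_0)\ge k\cdot p^*\quad\text{for all }i.\tag{2.11}$$

Finally, put

$$\gamma_1=\frac{rc}n(1-z_0)^{n-2},\qquad b_0=(n-1)(\gamma_1-\gamma).$$

**Theorem 4.** *Suppose that $v>z_0$. Let $\varepsilon,\mu\to0$ through positive values, with $\mu/\varepsilon\to0$ and $\varepsilon\log(1/\mu)\to0$, and with all other parameters fixed.*

*(i) Suppose that $\gamma<\gamma_1$ and that the parameters are generic. There is a fixed neighbourhood $U$ of $S$ such that, uniformly over initial states in $U$,*

$$\limsup_{t\to\infty}\|\xi(t)-(p^*,0)\|\longrightarrow0.$$

*If $\bar y$ is any accumulation point of the time averages of $(y_j)_{j\in J}$ along such an orbit, then the distance from $b_0\bar y/\varepsilon$ to the set of shadow prices tends to zero.*

*(ii) If $v>a_*$, then $\gamma<\gamma_1$. For generic parameters, (i) then holds with $U$ equal to the whole state space.*

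*(iii) Suppose that $\gamma>\gamma_1$ and that the unique cheapest contributor type is a plain cooperator, with a zero row in $A$. Then there is a fixed neighbourhood of $S$ in which no orbit eventually stays, once $\varepsilon$ and $\mu/\varepsilon$ are small.*

The proof is in the supplementary material below. The allowed mutation rates include $\mu=\varepsilon^2$ and $\mu=\exp(-\varepsilon^{-1/2})$.

In the model of [3] with perfect exclusion, $\gamma<\gamma_1$ and monitoring cost $\varepsilon$, the limit has a fraction $z_0$ of excluders. The mean frequency of defectors is $(1+o(1))\varepsilon/b_0$.

## 3. Discussion

Why does the ability to invade guarantee victory? A contributor suffers most, per freerider, when she is alone among them. A mixture of techniques that pays in this worst case therefore beats the population average whenever freeriders are present. The minimax theorem supplies one mixture that works against every composition of freeriders. No individual needs to possess it, and no single technique needs to be adequate.

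Why is the outcome efficient? The freerider types that matter in the long run are those at the margin of invasion, and they all have the same coverage $z_0$. At that coverage, a technique $i$ earns a private reward $b_0\sum_jy_ja_{ij}$. Its value to the planner is $\varepsilon\sum_j\lambda_ja_{ij}$. A type of freerider that is too thinly covered multiplies until catching it pays, and this brings the two expressions into agreement. Freeriders thus act as prices, and the mutation matrix has no influence on the limit.

Sasaki and Uchida observed that a limited number of freeriders keeps enforcement alive. Under the assumptions of theorem 4, we now know how many of each kind there are on average, and which defence they maintain.

The results have limits. We have not treated the borderline cases $\kappa_E=0$ and $\kappa_D=0$. In the bistable regime, we do not claim that every orbit converges. The population is infinite and the set of possible techniques is finite. Most importantly, contributors are never excluded. Excluding a contributor would also enlarge the shares of the others, so false accusations are a separate problem that these theorems do not address.

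## Supplementary material

**Materials and methods**

We prove theorem 4. Norms are $\ell^1$ norms. Constants are independent of $\varepsilon$, $\mu$, the orbit, and the auxiliary quantities $u$, $\delta$ and $\eta$ below. We assume that $\mu\le\varepsilon$ and $\log(1/\mu)\ge1$. Since $\dot\xi_s\ge-C\xi_s+\mu/C$, every orbit satisfies

$$\xi_s(t)\ge\mu/C\qquad(t\ge1).\tag{S1}$$

**A Lyapunov function near the cooperative face:** If a contributor meets exactly one freerider, her share falls by $rc/n$ when he is not excluded. Groups with more freeriders have probability $O(y^2)$. Hence

$$P_i=B-\varepsilon k_i-(n-1)\sum_jy_j\Bigl[\frac{rc}n(1-a_{ij})(1-z_j)^{n-2}+\gamma a_{ij}\Bigr]+O(y^2).$$

Put $b(z)=(n-1)\bigl[\frac{rc}n(1-z)^{n-2}-\gamma\bigr]$, so that $b(z_0)=b_0$. For $y\le1/2$, equation (2.9) gives

$$\frac{\dot p_i}{p_i}\ge\sum_jy_jb(z_j)(a_{ij}-z_j)-\varepsilon(k_i-k\cdot p)-C(y^2+\mu),\tag{S2}$$

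$$\|\dot p\|\le C(y+\varepsilon),\qquad\dot y_j=y_j\bigl[g(z_j)+O(y+\varepsilon)\bigr]+\mu m_j.\tag{S3}$$

Define

$$w(z,\zeta)=\frac{b(z)(\zeta-z)-b_0(\zeta-z_0)}{g(z)}.$$

The only zero of $g$ in $[0,1]$ is the simple zero $z_0$, where the numerator also vanishes. So $w$ is smooth on $[0,1]^2$.

For a distribution $u$ on $I$, put $\zeta_j=z_j(u)$ and

$$V_u=D(u\|p)+\sum_jy_j\,w(z_j,\zeta_j),\qquad D(u\|p)=\sum_iu_i\log\frac{u_i}{p_i}.$$

By (S2),

$$\frac d{dt}D(u\|p)\le-\sum_jy_jb(z_j)(\zeta_j-z_j)+\varepsilon k\cdot(u-p)+C(y^2+\mu).$$

By (S3), the second term of $V_u$ has derivative $\sum_jy_jg(z_j)w(z_j,\zeta_j)+O(y^2+\varepsilon y+\mu)$. Adding the two gives the basic inequality

$$\dot V_u\le-b_0\sum_jy_j(\zeta_j-z_0)+\varepsilon k\cdot(u-p)+C(y^2+\varepsilon y+\mu).\tag{S4}$$

We shall also use Pinsker's inequality, $D(u\|p)\ge\frac12\|u-p\|^2$.

**Proof of (iii):** Let $u=e_0$ be the plain cooperator. The first term of (S4) is then $-|b_0|z_0y$. Near $S$ and for small $\varepsilon$, it absorbs $C(y^2+\varepsilon y)$. Near $S$ we also have $1-p_0\ge z_j\ge z_0/2$, so $k\cdot(u-p)\le-1/C$. Thus $\dot V_u\le-\varepsilon/C$ when $\mu/\varepsilon$ is small. Since $V_u$ is bounded below, the orbit cannot stay near $S$.

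From now on, $b_0>0$ and the parameters are generic. Then $w(z,z)=b_0(z_0-z)/g(z)$ is positive on $[0,1]$. So there are $w_0,\eta_0>0$ with $w(z,\zeta)\ge w_0$ whenever $|z-\zeta|\le\eta_0$. Choose $\theta\in(0,1)$ so that the value of every set of rows of $A$ differs from $z_0$ by at least $\theta$.

Call a state *$\delta$-close* if $y\le\delta^2$ and $z_j\ge z_0-\delta^2$ for all $j$. We consider

$$\delta_*:=\bigl(\varepsilon\log(1/\mu)\bigr)^{1/7}\le\delta\le\delta_0,$$

where $\delta_0$ is a sufficiently small constant. Note that $\varepsilon\le\delta^7$ and $\delta_*\to0$.

**Step 1, confinement:** *If the state is $\delta$-close at time $t_0$, then on $[t_0,t_0+\delta^2/\varepsilon]$ we have*

$$y\le C\delta^2,\qquad z_j\ge z_0-C\delta,\qquad\int y\,dt\le C\delta.\tag{S5}$$

Let $\rho=\theta/(3|I|)$ and $I'=\{i:p_i(t_0)\ge\rho\}$. Restricting $p(t_0)$ to $I'$ and renormalising lowers each coverage by at most $\theta/3$. The rows in $I'$ therefore have value greater than $z_0-\theta$, and so at least $z_0+\theta$.

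Let $u^\circ$ be a distribution on $I'$ with all coverages at least $z_0+\theta$, and take $u=(1-\delta)p(t_0)+\delta u^\circ$. Then $\zeta_j-z_0\ge\delta\theta-\delta^2\ge\delta\theta/2$. From $\log x\le x-1$,

$$D(u\|p(t_0))\le\sum_{i:\,p_i(t_0)>0}\frac{(u_i-p_i(t_0))^2}{p_i(t_0)}\le\frac{\delta^2}\rho.$$

So $V_u(t_0)\le C\delta^2$.

As long as $y\le\delta^{3/2}$ and $\|p-u\|\le\eta_0$, inequality (S4) gives $\dot V_u\le-b_0\theta\delta y/4+C\varepsilon$. For $t\le t_0+\delta^2/\varepsilon$, it follows that

$$\tfrac12\|p-u\|^2+w_0y+\frac{b_0\theta\delta}4\int_{t_0}^ty\,dt'\le C\delta^2.$$

For small $\delta_0$, this keeps both provisional bounds strict. They therefore hold on the whole interval, and (S5) follows.

**Step 2, recovery:** *If $H\subset[1,\infty)$ is an interval of length $\tau=\delta^4/\varepsilon$ with $\int_Hy\,dt\le\delta^{5/2}$, then the state is $(\delta/2)$-close at some time in $H$.*

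We have $\tau\ge\delta^{-3}\log(1/\mu)\ge1$. As $y$ is Lipschitz, $y\le1/2$ on $H$. By (S3), $p$ varies by at most $C\delta^{5/2}$ on $H$. Integrating the equation for $\log y_j$ and using (S1) gives

$$\frac1\tau\int_Hg(z_j)\,dt\le\frac{C\log(1/\mu)}\tau+\frac{C\delta^{5/2}}\tau+C\varepsilon\le C\delta^{5/2}.$$

Thus $g(z_j)\le C\delta^{5/2}$ throughout $H$. Since $g'\le g'(z_0)<0$ on $[0,z_0]$, we get $z_j\ge z_0-C\delta^{5/2}$ throughout $H$. At some time in $H$, we also have $y\le\delta^{5/2}$. This proves the claim for small $\delta_0$.

**Step 3, permanent confinement:** Let $U$ be the set of $\delta_0$-close states. The second half of the interval in step 1 lies in $[1,\infty)$ and contains at least $\delta^{-2}/3$ disjoint intervals of length $\tau$. By (S5), one of them has $\int y\,dt\le C\delta^3\le\delta^{5/2}$.

By step 2, the state is $\max(\delta/2,\delta_*)$-close at some time in that second half. We can then apply step 1 again. Each repetition advances time by at least 1, and $\delta$ reaches $\delta_*$ after finitely many repetitions. Every orbit that enters $U$ therefore satisfies

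$$y\le C\delta_*^2,\qquad z_j\ge z_0-C\delta_*\qquad\text{for all large }t.\tag{S6}$$

**Step 4, convergence to the optimum:** The rows in the support of $p^*$ have value at least $z_0$, and hence at least $z_0+\theta$. Choose $u^\circ$ on that support with all coverages at least $z_0+\theta$, and put $u=(1-\delta_*)p^*+\delta_*u^\circ$. Then $\zeta_j-z_0\ge\delta_*\theta$. By (S6), the first term of (S4) absorbs $C(y^2+\varepsilon y)$, so for large $t$

$$\dot V_u\le-\varepsilon\bigl[k\cdot(p-p^*)-C\delta_*-C\mu/\varepsilon\bigr].$$

Fix a small $\eta>0$. By compactness and the uniqueness of $p^*$, there is $\nu>0$ such that $k\cdot(p-p^*)\ge\nu$ whenever $\|p-p^*\|\ge\eta$ and all $z_j\ge z_0-\nu$. Once $\delta_*$ and $\mu/\varepsilon$ are small, we therefore have $\dot V_u\le-\varepsilon\nu/2$ at all large times with $\|p-p^*\|\ge\eta$.

Since $V_u$ is bounded below, the orbit visits the ball $\|p-p^*\|\le\eta$ at arbitrarily late times. In this ball $V_u\le C(\eta+\delta_*)$, because $u$ and $p^*$ have the same support. As $V_u$ decreases outside the ball, this bound holds at all later times. Pinsker's inequality gives

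$$\limsup_{t\to\infty}\|p-u\|^2\le C(\eta+\delta_*).$$

Since $\eta$ is arbitrary, this and (S6) prove the first claim of (i).

**Step 5, shadow prices:** For each fixed $u$, the function $V_u$ is bounded at large times, by (S1). Average (S4) along a sequence of times that defines $\bar y$, and use step 4 and (S6). This gives

$$b_0\sum_j\bar y_j\bigl(z_j(u)-z_0\bigr)\le\varepsilon\bigl[k\cdot(u-p^*)+o(1)\bigr]+o(1)\sum_j\bar y_j.$$

Taking $u=u^\circ$ shows that $\bar y=O(\varepsilon)$. Taking $u=e_i$ then shows that every limit point $\lambda$ of $b_0\bar y/\varepsilon$ satisfies (2.11). This completes (i).

**Proof of (ii):** If $v>a_*$, then $L(1)>0$, so

$$\gamma<\frac B{n-1}=\frac{rc}n(1-z_0)^{n-1}<\gamma_1.$$

Also, $\kappa_E>0$. With standing costs and mutation, lemma 1 turns (2.7) into

$$\frac d{dt}\sum_iu_i\log x_i\ge\kappa_Ey-C\varepsilon\qquad(t>0).$$

On every orbit, the upper time average of $y$ is therefore at most $C\varepsilon$. Consequently, some interval in $[1,\infty)$ of length $\delta_0^4/\varepsilon$ has $\int y\,dt\le2C\delta_0^4\le\delta_0^{5/2}$. By step 2, the orbit enters $U$, and (i) applies. ∎
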